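# The sharp bandwidth of extensions from a submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a smooth closed submanifold of $\mathbb R^n$. Coifman and Lafon proved that an eigenfunction of frequency $\nu$ on $X$ can be extended, to a fixed precision, with band $C\nu$, where $C$ depends on the precision and on the embedding. We show that, for large $\nu$, the band $\nu+\nu^\alpha$ is enough on every $X$. For eigenfunctions at a fixed precision one may take any $\alpha>0$. For $\alpha>1/5$, every function of intrinsic bandwidth $\nu$ is extended with an error smaller than any prescribed power of $1/\nu$. The extensions are concentrated in a thin tube around $X$. If the energy must stay below a fixed power of $\nu$, the exponent $1/5$ is optimal on every hypersurface with a saddle point. For a closed curve whose curvature has zeros, all of finite order, the optimal exponent is $1/(2k+3)$, where $k$ is the least of these orders.

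*Key words:* geometric harmonics, bandlimited extension, intrinsic and extrinsic bandwidth, Airy function, inflection point

## 1 Introduction

A function learned on a data set often has to be evaluated at new points. When the data lie on a submanifold $X\subset\mathbb R^n$, one can look for a bandlimited function on $\mathbb R^n$ that nearly agrees with it on $X$. The geometric harmonics of Coifman and Lafon [4], which generalize the prolate functions of Slepian [9], compute such an extension once a band has been selected. This leaves the question of how small the band may be.

The answer given in [4, Proposition 11] concerns an eigenfunction $\phi_j$ of $\Delta+Q$ with eigenvalue $\nu_j^2$. It has an extension that is, to relative precision $\varepsilon$, of band $C\nu_j$. The constant $C$ depends on $\varepsilon$ and on $X$, and is interpreted there as a measure of how complicated the embedding is.

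In this paper we show that the constant tends to $1$ at high frequency on every smooth closed $X$, and we find the exponent of the next term. Let $m$ be the codimension, let $\nu$ be large and let $B\ge\nu+\nu^\alpha$, with $0<\alpha<1$. We construct a linear extension operator of band $B$ for the functions of intrinsic bandwidth at most $\nu$. Functions of norm one are extended with energy $O(r^m)$, concentrated within distance $r=(B^2-\nu^2)^{-1/2}$ of $X$. Our main result, Theorem 13, bounds the error on $X$:

- for every $\alpha>0$, the error on eigenfunctions is $O(B^{-\sigma})$, for any prescribed $\sigma<\alpha/2$;
- for $\alpha>1/5$, the error on all functions of bandwidth $\nu$ is $O(B^{-N})$, for any prescribed $N$.

Here $Q$ is smooth. The first bound also holds for bounded $Q$ at $B=\nu+\nu^\alpha$ (Corollary 16). Taking $B=c\nu$ with any $c>1$ gives the tube of radius $O(1/\nu)$ found in [4].

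We also prove lower bounds for extensions whose energy is at most a fixed power of $\nu$, independent of $N$. On every hypersurface with a saddle point, the second statement fails at $\alpha=1/5$, already for eigenfunctions. The obstruction is an inflection point of a geodesic. If no geodesic has a point of zero curvature in $\mathbb R^n$, the band can even be taken below the intrinsic one: $\nu-A\nu^{1/3}$ suffices for each fixed $A$.

To our knowledge, the band $C\nu$ of [4] is the best previous result for a general submanifold. Fuselier and Wright [5] use ambient bandlimited approximations to obtain Sobolev error estimates on submanifolds, where the constant in the band plays no role. Finer information exists for the reverse operation of restricting ambient eigenfunctions. Christianson, Hassell and Toth [3] showed that the tangential frequencies on a hypersurface exceed the ambient frequency $\nu$ by at most about $\nu^{1/3}$, and that this scale is sharp; see also [6, 12]. Thus extension needs a smaller margin than restriction. The length $\nu^{-1/5}$ is familiar from the diffraction of whispering gallery waves at a boundary inflection, studied by Popov [7] and by Smyshlyaev and Kamotski [10]. Our proof borrows the Airy boundary layer from that subject, operator-valued expansions from adiabatic perturbation theory [11], and the decomposition of phase space according to the size of a symbol from Beals and Fefferman [2].

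Informally, the exponent arises as follows. Along a geodesic of curvature $\kappa$, an Airy layer can *lower* the extrinsic frequency by about $(\nu\kappa^2)^{1/3}$, provided that $\kappa$ is nearly constant over the length $(\nu\kappa^2)^{-1/3}$. Since $\kappa$ is Lipschitz, this holds when $\kappa\gg\nu^{-1/5}$. Where $\kappa$ is smaller, curvature shifts frequencies by at most about $\nu^{1/5}$, and the margin absorbs the shift.

Section 2 fixes the notation and builds the extension on one piece of phase space. Section 3 discusses three kinds of examples. Section 4 contains the lower bounds, the main theorem and its consequences for geometric harmonics. Standard semiclassical facts and one geometric proof are placed in the appendices.

## 2 Local extension

### 2.1 Construction

Throughout, $X\subset\mathbb R^n$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and codimension $m\ge1$. We write $\Delta$ and $\Delta_{\mathbb R^n}$ for the nonnegative Laplacians, and $\|\cdot\|_X$ and $\|\cdot\|$ for the norms of $L^2(X)$ and $L^2(\mathbb R^n)$. The *energy* of $G$ is $\|G\|^2$.

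Let $\mathbb A=\Delta+Q$, where $Q$ is real, and smooth unless we say otherwise. Let $\{\phi_j\}$ be an orthonormal eigenbasis, with $\mathbb A\phi_j=\nu_j^2\phi_j$; finitely many eigenvalues may be negative. The functions of intrinsic bandwidth at most $\nu$ form the space
$$V_\nu=\operatorname{Span}\{\phi_j:\nu_j^2\le\nu^2\},$$
whose dimension is $O(\nu^d)$ by Weyl's law.

We use angular frequencies, so that $\widehat G(\omega)=\int e^{-i\omega\cdot x}G(x)\,dx$. The space $PW_B$ consists of the $G\in L^2(\mathbb R^n)$ with $\widehat G$ supported in $\{|\omega|\le B\}$. Such a $G$ is entire, and for $B\ge1$,
$$|G(z)|\le CB^{\frac n2}e^{B|\operatorname{Im}z|}\|G\|,\qquad \sup_{\mathbb R^n}|\nabla G|\le CB^{\frac n2+1}\|G\|,\qquad \|G\|_X\le CB^{\frac m2}\|G\|.\tag{1}$$
The first two bounds follow from Fourier inversion. For the third, write $G=G*B^n\eta(B\,\cdot)$ with a fixed Schwartz function $\eta$. Then use Cauchy–Schwarz and $\sup_y\int_XB^n|\eta(B(x-y))|\,dx\le CB^m$.

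On $T^*X$ let $p(x,\xi)=|\xi|^2$, and let $H$ be its Hamilton vector field. Let $\kappa(x,\xi)=\mathrm{II}(\xi^\sharp,\xi^\sharp)\in\mathbb R^n$, where $\mathrm{II}$ is the second fundamental form. Geodesics have unit speed and are regarded as curves in $\mathbb R^n$. If $\gamma$ is the geodesic leaving $x$ in the direction $\xi$, then
$$H^l\kappa(x,\xi)=2^l|\xi|^{l+2}\gamma^{(l+2)}(0).\tag{2}$$

In this section we fix
$$0<\beta<\alpha\le\tfrac14,\qquad \rho=\max\left(\tfrac14,\tfrac{1-3\alpha}2\right)<\tfrac12,\qquad \mu=\min(\alpha-\beta,\,1-2\rho)>0.$$
The wavelength $h$ is small, and the width $r$ of the layer satisfies
$$h\le r\le2h^{\frac{1+\alpha}2},\qquad\text{so that}\qquad r^2h^{-1}\le4h^\alpha,\quad r^3h^{-2}\le8h^{-\frac{1-3\alpha}2}\le8h^{-\rho}.\tag{3}$$
Sets and symbols may depend on $h$, $r$ and further parameters. All estimates, and all assertions that an operator is continuous, are uniform in these parameters.

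Fix finitely many smooth vector fields $Z_l$ spanning the tangent spaces of $T^*X$.

**Definition 1** *A word of type $(i,i')$ is a composition, in any order, of $i$ factors $H$ and $i'$ factors taken from the $Z_l$. A smooth function is* slowly varying *on a set $\Omega$ if, for all $i,i'\ge0$, each word of type $(i,i')$ applied to it is $O(h^{-\beta i-\rho i'})$ on $\Omega$.*

Products and fixed smooth functions of slowly varying functions are slowly varying. The operators $h^\beta H$ and $h^\rho Z$, for any fixed vector field $Z$, also preserve this property on subsets of $\{p\le4\}$.

Fix a chart $U\subset X$ with an orthonormal normal frame $e_1,\dots,e_m$, and a compact set $U_0\subset U$.

**Definition 2** *A* cell *is a pair $(\Omega,r)$, where $r$ satisfies (3) and $\Omega$ is a closed subset of $\{x\in U_0,\ p\le4\}$ on which the function*
$$v=2r^3h^{-2}(\kappa\cdot e_1,\dots,\kappa\cdot e_m)$$
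*is slowly varying.*

For a cell, let $S(\Omega)$ be the space of slowly varying functions supported in $\Omega$. Let $\mathcal S(\Omega)$ be the space of functions $w(x,\xi,y)$, $y\in\mathbb R^m$, such that every $y^I\partial_y^{I'}w$ belongs to $S(\Omega)$ uniformly in $y$. The constants in these estimates serve as seminorms.

Choose $\zeta\in C_c^\infty(U)$ equal to $1$ near $U_0$, and put
$$\operatorname{Op}(a)f(x)=(2\pi h)^{-d}\iint e^{i(x-x')\cdot\xi/h}a(x,\xi)(\zeta f)(x')\,dx'd\xi .$$
Choose a radial $\zeta_0\in C_c^\infty(\mathbb R^m)$, equal to $1$ near $0$, whose support is smaller than the radius of a tubular neighborhood of $X$. For $w\in\mathcal S(\Omega)$ define
$$T_wf\Big(x+\sum_at_ae_a(x)\Big)=\zeta_0(t)\operatorname{Op}\big(w(\cdot,\cdot,t/r)\big)f(x),$$
and extend this function by zero to $\mathbb R^n$. Apply the $L^2$ bound (A1) of Appendix A for each $y$ and integrate in $t$. Since $r\ge h$, each derivative costs at most $h^{-1}$, and we obtain
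$$\big\|(1+\operatorname{dist}(\cdot,X)/r)^NT_wf\big\|\le C_Nr^{\frac m2}\|f\|_X,\qquad \|T_wf\|_{H^n(\mathbb R^n)}\le Ch^{-n}\|f\|_X.\tag{4}$$
The constants are controlled by finitely many seminorms of $w$.

The normal profile of our extensions is governed by the Stark operator
$$L_v=|D_y|^2+v\cdot y\quad\text{on }\mathbb R^m,\qquad D=-i\partial .$$
Its unitary group is given by the Avron–Herbst formula [1], which can be checked by differentiation:
$$\widehat{e^{i\tau L_v}u}(\eta)=\exp\Big(i\int_0^\tau|\eta-sv|^2ds\Big)\,\widehat u(\eta-\tau v).\tag{5}$$
By (5) and the chain rule, $e^{i\tau L_v}$ with $v=v(x,\xi)$ is continuous on $\mathcal S(\Omega)$, and each seminorm estimate grows polynomially in $\tau$. Hence, for $\chi\in C_c^\infty(\mathbb R)$, the operator
$$\chi(L_v)=\frac1{2\pi}\int\widehat\chi(\tau)e^{i\tau L_v}\,d\tau$$
is continuous on $\mathcal S(\Omega)$.

### 2.2 Properties

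The first property explains why curvature helps. When $v\ne0$, a profile with value $1$ at the origin can be found in any spectral window, including a negative one.

**Lemma 3** *Let $Y\subset\mathbb R^m$ be compact and let $0\not\equiv\chi\in C_c^\infty(\mathbb R)$. If $0\in Y$, assume that $\chi$ does not vanish identically on $(0,\infty)$. Then there are Schwartz functions $u_v$, depending smoothly on $v$ near $Y$, with $(\chi(L_v)u_v)(0)=1$.*

**PROOF.** We first check that $u\mapsto(\chi(L_v)u)(0)$ is a nonzero functional for each $v\in Y$. For $v=0$ it equals $(2\pi)^{-m}\int\chi(|\eta|^2)\widehat u(\eta)\,d\eta$, which is nonzero by assumption.

Otherwise, rotate so that $v=(b,0,\dots,0)$ with $b>0$, and write $y=(y_1,y')$. The multiplier $\mathcal U=\exp(iD_{y_1}^3/3b)$ is an automorphism of the Schwartz space, and $L_v\mathcal U=\mathcal U(|D_{y'}|^2+by_1)$. If $\tilde g$ is the Fourier transform of $g$ in $y'$, it follows that
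$$(\chi(L_v)\mathcal Ug)(0)=(2\pi)^{1-m}b^{\frac13}\iint\operatorname{Ai}(-b^{\frac13}y_1)\,\chi(by_1+|\eta'|^2)\,\tilde g(y_1,\eta')\,dy_1d\eta'.$$
The zeros of the Airy function are isolated, so this functional is nonzero.

By (5), $v\mapsto(\chi(L_v)u)(0)$ is smooth for each $u$. By compactness there are finitely many $u_l$ for which the functions $c_l(v)=(\chi(L_v)u_l)(0)$ have no common zero on $Y$. Take $u_v=\sum_l\overline{c_l(v)}u_l/\sum_l|c_l(v)|^2$. $\square$

Next, $L_v$ describes the difference between the extrinsic and intrinsic operators.

**Lemma 4** *Let $(\Omega,r)$ be a cell and let $M>0$. There are a continuous linear operator $P$ on $\mathcal S(\Omega)$ and a seminorm $|\cdot|$ such that, for smooth $f$,*
$$\big\|r^2(\Delta_{\mathbb R^n}T_wf-T_w\mathbb Af)-T_{(L_v+h^\mu P)w}f\big\|_{H^n}\le Ch^M|w|\,\|f\|_X.$$

**PROOF.** Write $\kappa\cdot e_a=\sum\kappa_a^{ij}\xi_i\xi_j$. In the coordinates $(x,t)$, the Euclidean metric has tangential block $g_{ij}-2\sum t_a\kappa_{a,ij}+O(|t|^2)$, mixed block $O(|t|)$, and normal block equal to the identity. Inverting it gives
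$$\begin{aligned}\Delta_{\mathbb R^n}={}&\Delta+|D_t|^2+2\sum t_a\kappa_a^{ij}D_{x_i}D_{x_j}\\&+O(|t|^2)D_x^2+O(|t|)D_xD_t+O(|t|^2)D_t^2+O(1)D_x+O(1)D_t .\end{aligned}\tag{6}$$
Here $O(|t|^l)$ stands for a sum of monomials of degree $l$ in $t$ with smooth coefficients in $(x,t)$. We cut these coefficients off outside a neighborhood of $\operatorname{supp}\zeta_0$.

Terms in which a derivative falls on $\zeta_0$ are supported in $|y|\ge c/r\ge c'h^{-1/2}$, so they are $O(h^\infty)$. On the remaining terms, (6) acts on the symbol by the exact substitutions
$$D_x\to h^{-1}(\xi+hD_x),\qquad t\to ry,\qquad D_t\to r^{-1}D_y.$$
We multiply by $r^2$ and examine the terms in turn. Below, $O(s)$ means $s$ times a continuous differential operator on $\mathcal S(\Omega)$, applied to $w$.

The second line of (6) gives
$$O(r^4h^{-2})+O(r^2h^{-1})+O(r^2)+O(r^2h^{-1})+O(r),$$
which is $O(h^\alpha)$ by (3). The term $|D_t|^2$ gives $|D_y|^2w$. The curvature term gives
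$$2r^3h^{-2}\sum y_a\kappa_a^{ij}(\xi_i+hD_{x_i})(\xi_j+hD_{x_j})w=(v\cdot y)w+O(h^{-\rho}h^{1-\rho}).$$

It remains to compare $\Delta$ acting on the left with $\mathbb A$ acting on the right. Since $h^{2-2\rho}\le h$, the symbol of $h^2\Delta\operatorname{Op}(w)$ is
$$pw+h\,\partial_\xi p\cdot D_xw+O(h).$$
Take enough terms in (A2) for the remainder to satisfy the bound of the lemma. Up to this remainder, the symbol of $\operatorname{Op}(w)h^2\mathbb A$ is
$$pw+h\,\partial_\xi w\cdot D_xp+O(h).$$
The difference, multiplied by $r^2h^{-2}$, is $-ir^2h^{-1}Hw+O(r^2h^{-1})=O(h^{\alpha-\beta})$. All terms other than $L_vw$ are therefore $O(h^\mu)$. $\square$

It follows that filtering in $\mathbb R^n$ can be carried out on the symbol.

**Lemma 5** *Let $(\Omega,r)$ be a cell, $\chi\in C_c^\infty(\mathbb R)$ and $M>0$. There is an operator $\Phi=\chi(L_v)+h^\mu\Phi_1$, with $\Phi_1$ linear and continuous on $\mathcal S(\Omega)$, such that for all $j$,*
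$$\big\|\chi\big(r^2(\Delta_{\mathbb R^n}-\nu_j^2)\big)T_w\phi_j-T_{\Phi w}\phi_j\big\|_{H^n}\le Ch^M|w| .$$
*The operator $\Phi$, the seminorm $|\cdot|$ and the constant $C$ do not depend on $j$.*

**PROOF.** With $P$ from Lemma 4, set
$$w_0(\tau)=e^{i\tau L_v}w,\qquad w_l(\tau)=i\int_0^\tau e^{i(\tau-s)L_v}Pw_{l-1}(s)\,ds,\qquad W=\sum_{l=0}^Jh^{\mu l}w_l,$$
where $\mu(J+1)\ge M+n$. Each seminorm of $w_l(\tau)$ grows at most polynomially in $\tau$, and
$$\partial_\tau W=i(L_v+h^\mu P)W-ih^{\mu(J+1)}Pw_J,\qquad W(0)=w.$$
Put $\Lambda=r^2(\Delta_{\mathbb R^n}-\nu_j^2)$. Lemma 4 and (4) give
$$\|(\partial_\tau-i\Lambda)T_{W(\tau)}\phi_j\|_{H^n}\le Ch^M(1+|\tau|)^C|w|.$$
The Fourier multiplier $e^{i\tau\Lambda}$ is unitary on $H^n(\mathbb R^n)$. By Duhamel's formula, $e^{i\tau\Lambda}T_w\phi_j-T_{W(\tau)}\phi_j$ satisfies a bound of the same form. Integrate against $\widehat\chi(\tau)/2\pi$ and define $\Phi w=\frac1{2\pi}\int\widehat\chi(\tau)W(\tau)\,d\tau$. $\square$

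### 2.3 Extension algorithm

Let $(\Omega,r)$ be a cell with $v(\Omega)\subset Y$, where $Y$ and $\chi$ are fixed as in Lemma 3. By Lemmas 3 and 5,
$$\Phi(a\,u_v)\big|_{y=0}=a+h^\mu Ra\qquad(a\in S(\Omega)),$$
with $R$ linear and continuous on $S(\Omega)$.

**Algorithm 1 (Extension on a cell)** *Given $a\in S(\Omega)$ and $M>0$:*

- *correct the amplitude, by setting $\tilde a=\sum_{l=0}^J(-h^\mu R)^la$ with $\mu(J+1)\ge M$;*
- *extend and filter each eigenfunction,*
$$\mathcal E_a\phi_j=\chi\big(r^2(\Delta_{\mathbb R^n}-\nu_j^2)\big)T_{\tilde au_v}\phi_j,$$
*and define $\mathcal E_a$ on $V_{1/h}$ by linearity.*

**Proposition 6** *The Fourier transform of $\mathcal E_a\phi_j$ is supported where $r^2(|\omega|^2-\nu_j^2)\in\operatorname{supp}\chi$. Given $N$, if $M$ is large enough, then for all $f\in V_{1/h}$ and $T\ge0$,*
$$\|\mathcal E_af-\operatorname{Op}(a)f\|_X\le Ch^N\|f\|_X,$$
$$\|\mathcal E_af\|_{L^2(\operatorname{dist}(\cdot,X)\ge Tr)}\le Cr^{\frac m2}\big((1+T)^{-N}+h^N\big)\|f\|_X.$$

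**PROOF.** The first assertion holds by definition. Let $w=\Phi(\tilde au_v)$. This symbol is bounded in $\mathcal S(\Omega)$, does not depend on $j$, and satisfies $w|_{y=0}=a+O(h^M)$ in $S(\Omega)$. Sum the estimate of Lemma 5 over the $O(h^{-d})$ eigenfunctions in $V_{1/h}$, using Cauchy–Schwarz:
$$\|\mathcal E_af-T_wf\|_{H^n}\le Ch^{M-\frac d2}\|f\|_X.$$
The $H^n$ norm controls the supremum norm, and the trace of $T_wf$ on $X$ is $\operatorname{Op}(w|_{y=0})f$. Together with (4) and $r\ge h$, this gives both estimates when $M\ge N+n/2$. $\square$

## 3 Examples

We look at the three geometric situations that limit the band. In the first two, $Q=0$.

### 3.1 A curve with a straight piece

**Proposition 7** *Let $X$ be a connected closed curve containing a line segment, and let $\phi$ be the normalized eigenfunction proportional to $e^{i\nu s}$, where $s$ is arc length and $\nu\ge1$. There are $\varepsilon_0,c>0$, depending only on $X$, with the following properties. Suppose that $G\in PW_B$ and $\|G-\phi\|_X\le\varepsilon_0$.*

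- *If $B\ge\nu+1$, then $\|G\|^2\ge c(B^2-\nu^2)^{-m/2}$.*
- *If $B\le\nu-\nu^\alpha$ for a fixed $\alpha>0$, then $\|G\|$ exceeds any given power of $\nu$ when $\nu$ is large.*

**PROOF.** Place the segment on the first axis, with $s=x_1$. Fix a smooth $g$ supported inside it, with $\int g=1$. For small $\varepsilon_0$, the quantity
$$\int G(s,0)e^{-i\nu s}g(s)\,ds=(2\pi)^{-n}\int\widehat G(\omega)\,\widehat g(\nu-\omega_1)\,d\omega$$
is bounded away from zero. By Cauchy–Schwarz,
$$c\le\|G\|^2\int_{-B}^B|\widehat g(\nu-\omega_1)|^2(B^2-\omega_1^2)^{\frac m2}\,d\omega_1 .$$
In the first case use $B^2-\omega_1^2\le(B^2-\nu^2)(1+|\nu-\omega_1|)$. In the second case the integral is $O(\nu^{-\infty})$. $\square$

Thus the energy bound in Theorem 13 is the best that holds for all $X$. At a small fixed precision and with polynomial energy, the best band valid for all $X$ lies within $\nu^{o(1)}$ of $\nu$.

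### 3.2 The circle

Let $X$ be the unit circle in $\mathbb R^2$ and $\phi=(2\pi)^{-1/2}e^{i\nu s}$. For $G\in PW_B$, Fourier inversion gives
$$|\langle G,\phi\rangle_X|\le CB\|G\|\sup_{0\le t\le B}|J_\nu(t)|.$$
Kapteyn's classical inequality implies $|J_\nu(\nu t)|\le\exp(-\frac\nu3(1-t^2)^{3/2})$ for $0\le t\le1$. Hence no extension of polynomial energy and error at most $1/2$ has band $\nu-\nu^\alpha$, when $\alpha>1/3$ and $\nu$ is large. Theorem 15 reaches the exponent $1/3$ on every manifold whose geodesics have nowhere vanishing curvature.

### 3.3 Inflection points

**Definition 8** *A geodesic $\gamma$ has an* inflection of order $k\ge1$ *at $0$ if $\gamma''$ vanishes there to order exactly $k$. We say that $X$ satisfies condition $(O_k)$ if there is a constant $C$ such that all geodesics obey*
$$|\gamma^{(l+2)}|\le C|\gamma''|^{1-l/k}\qquad(1\le l<k).$$

Condition $(O_1)$ is empty, so it holds on every $X$.

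Suppose that $X$ is a closed curve whose curvature vector has zeros, all of finite order, and let $k$ be the least order. Then $(O_k)$ holds. Indeed, near a zero of order $k'\ge k$ we have $|\gamma^{(l+2)}(s)|\le C|s|^{k'-l}\le C|s|^{k'(1-l/k)}$.

In higher dimension, inflections of order one are very common. The following is proved in Appendix B.

**Proposition 9** *Let $X$ be a hypersurface with a saddle point, that is, a point where the second fundamental form takes both signs. Then some geodesic of $X$ has an inflection of order $1$.*

## 4 The sharp bandwidth

We measure the error of an extension on $X$ itself, and we keep track of its energy. Some such requirement is needed for a lower bound to make sense, since any bandlimited function can be made equal to $\phi_j$ on $X$ by a change in a very thin layer, at arbitrarily small cost in $L^2(\mathbb R^n)$. We return to the formulation of [4] in Section 4.3.

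### 4.1 Restriction operator

We begin with a standard observation: the leading constant cannot be less than $1$ on any manifold.

**Proposition 10** *Let $0<c<1$ and $A>0$. For large $j$, every $G\in PW_{c\nu_j}$ with $\|G-\phi_j\|_X\le\frac12$ satisfies $\|G\|\ge\nu_j^A$.*

**PROOF.** Let $h=1/\nu_j$, and take $\psi\in C_c^\infty((c^2,2))$ with $\psi(1)=1$. For $|h\omega|\le c$, the tangential gradient of $h\omega\cdot x$ has length at most $c$. By (A4) and nonstationary phase, $\psi(h^2\mathbb A)e^{i\omega\cdot x}=O(h^\infty)$, uniformly in $\omega$. So $\langle e^{i\omega\cdot x},\phi_j\rangle_X=O(h^\infty)$. Fourier inversion gives $\frac12\le|\langle G,\phi_j\rangle_X|\le O(h^\infty)\|G\|$. $\square$

An inflection forces a positive second term.

**Theorem 11** *Suppose that a geodesic $\gamma$ of $X$ has an inflection of order $k$. Put $\alpha_k=1/(2k+3)$ and*
$$B_A(\nu)=\nu+A\nu^{\alpha_k}(\log\nu)^{1-\alpha_k}.$$
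*For every $A>0$ there is an $N$ such that, for infinitely many $j$, no $G\in PW_{B_A(\nu_j)}$ satisfies both $\|G\|\le\nu_j^A$ and $\|G-\phi_j\|_X\le\nu_j^{-N}$.*

**PROOF.** The obstruction is already present on the geodesic, as the following lemma shows.

**Lemma 12** *For all $A,s_0>0$ there is an $N_0$ such that, for large $\nu$, no $G\in PW_{B_A(\nu)}$ with $\|G\|\le\nu^A$ satisfies $|G(\gamma(s))-e^{i\nu s}|\le\nu^{-N_0}$ for all $|s|\le s_0$.*

To prove it, put $J=2k+3$ and $e=\gamma'(0)$, and assume $\gamma(0)=0$. We have $\gamma'(s)=e+cs^{k+1}e'+O(s^{k+2})$, with $c>0$ and $|e'|=1$. The identity $|\gamma'|=1$ forces $e'\perp e$ and determines the component along $e$:
$$\gamma\cdot e=s-\frac{c^2s^J}{2J}+O(s^{J+1}),\qquad \gamma_\perp=\frac{cs^{k+2}}{k+2}e'+O(s^{k+3}).$$
Let $\Gamma$ be the Taylor polynomial of $\gamma$ of some degree $L\ge J$. It has the same expansions for complex $s$. Since $|\operatorname{Im}s^l|\le l|s|^{l-1}|\operatorname{Im}s|$,
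$$|\operatorname{Im}\Gamma(s)|\le|\operatorname{Im}s|+C_1|s|^J.\tag{7}$$

Now consider the ray $s=be^{-i\theta_0}$, $b>0$, where $\theta_0=5\pi/(2J)\le\pi/2$. Here $\sin J\theta_0=1$, and therefore
$$|\operatorname{Im}\Gamma(s)|\le b\sin\theta_0-\frac{c^2b^J}{2J}+\frac{c^2b^J}{2(k+2)^2\sin\theta_0}+O(b^{J+1}).$$
As $\sin\theta_0\ge5/J$ and $k+2\ge J/2$, the third term is at most $2c^2b^J/(5J)$. So on this ray
$$|\operatorname{Im}\Gamma(s)|\le|\operatorname{Im}s|-c_1|s|^J,\qquad c_1=\frac{c^2}{20J}.\tag{8}$$
Both (7) and (8) hold for $|s|$ small in terms of $L$, with $C_1$ and $c_1$ independent of $L$.

Suppose that $G$ exists. By (1), with $A_1=A+n+1$ and $B=B_A(\nu)\le2\nu$, we have $|G(z)|\le\nu^{A_1}e^{B|\operatorname{Im}z|}$, and $|\nabla G|\le\nu^{A_1}$ on $\mathbb R^n$. Consider the entire function $u(s)=G(\Gamma(s))e^{-i\nu s}$ on the half-disc
$$|s|\le\ell,\quad\operatorname{Im}s\le0,\qquad\text{where }\ell=\Big(\frac{T\log\nu}\nu\Big)^{1/J}.$$
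Note that $(B-\nu)\ell=AT^{1/J}\log\nu$. By (7), $|u|\le\nu^{A_2}$ on the half-disc, where $A_2=A_1+AT^{1/J}+2C_1T$. By (8), at $s_*=\frac\ell2e^{-i\theta_0}$,
$$|u(s_*)|\le\nu^{A_1+AT^{1/J}-2^{-J}c_1T}.$$
Fix $T$ so large that $|u(s_*)|\le1/\nu$.

Let $\varpi>0$ be the harmonic measure of the diameter at $s_*$. By scaling, it depends only on $k$. Choose $N_0=(A_2+1)/\varpi$. Then choose $L$ so large that, on the diameter,
$$|u-1|\le\nu^{-N_0}+C\nu^{A_1}\ell^{L+1}\le2\nu^{-N_0}.$$
The function $\log|u-1|$ is subharmonic, so its value at $s_*$ is at most its boundary average with respect to harmonic measure (the two-constants theorem [8]). This gives $|u(s_*)-1|\le2\nu^{A_2-\varpi N_0}=2/\nu$. For large $\nu$ this contradicts $|u(s_*)|\le1/\nu$, and the lemma follows.

We now pass to eigenfunctions. Suppose that the theorem fails for some $A$. Then for every $N$, functions $G_j$ with the two stated bounds exist for all large $j$.

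For small $s_1>0$, the function $\psi=\operatorname{dist}_X(\gamma(-s_1),\cdot)-s_1$ is smooth near $\gamma(0)$. It satisfies $|\nabla\psi|=1$ there, and $\psi(\gamma(s))=s$ for small $s$. Let $f=ae^{i\nu\psi}$, where $a$ is a fixed cutoff supported in this neighborhood and equal to $1$ near $\gamma(0)$.

Because $|\nabla\psi|=1$, the operator $e^{-i\nu\psi}(\mathbb A-\nu^2)e^{i\nu\psi}$ has smooth coefficients of degree at most one in $\nu$. Thus $\|(\mathbb A-\nu^2)^lf\|_X\le C_l\nu^l$ for every $l$. Let $\mathcal J$ be the set of $j$ with $|\nu_j-\nu|\le\nu^{\alpha_k}$. For $j\notin\mathcal J$ we have $|\nu_j^2-\nu^2|\ge\nu^{1+\alpha_k}$, so these modes contribute $O(\nu^{-\infty})$ to $f$.

Put $G=\sum_{j\in\mathcal J}\langle f,\phi_j\rangle_XG_j$ and $A'=A+d+2$. Since $\#\mathcal J=O(\nu^d)$, for large $\nu$ we have
$$G\in PW_{B_{A'}(\nu)},\qquad\|G\|\le\nu^{A'},\qquad\|G-f\|_X\le\nu^{d-N}.$$
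By (1), $G-f$ has Lipschitz constant at most $\nu^{A_3}$ on $X$, with $A_3$ independent of $N$. By Lemma 12, applied with $A'$, we have $|G-f|>\nu^{-N_0}$ at some point of $X$. Consequently
$$\|G-f\|_X\ge c\,\nu^{-N_0-(N_0+A_3)d/2},$$
which is a contradiction when $N$ is large. $\square$

### 4.2 Extension operator

We come to the main result.

**Theorem 13** *Fix $0<\alpha<1$, $0<\sigma<\alpha/2$ and $N\ge1$. There are constants $C$ and $\nu_0$, depending on these numbers, on $X$ and on $Q$, with the following property. For*
$$\nu\ge\nu_0,\qquad B\ge\nu+\nu^\alpha,\qquad r=(B^2-\nu^2)^{-1/2},$$
*there is a linear map $\mathcal E:V_\nu\to PW_B$ such that, for all $f\in V_\nu$:*

*(a) for all $T\ge0$,*
$$\|\mathcal Ef\|_{L^2(\operatorname{dist}(\cdot,X)\ge Tr)}\le Cr^{\frac m2}\big((1+T)^{-N}+B^{-N}\big)\|f\|_X;$$

*(b) for all real $\lambda$,*
$$\|\mathcal Ef-f\|_X\le CB^{-\sigma}\big(\|f\|_X+\|(\mathbb A-\lambda)f\|_X\big);$$

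*(c) if $\alpha>1/5$, or more generally if $X$ satisfies $(O_k)$ and $\alpha>1/(2k+3)$, then*
$$\|\mathcal Ef-f\|_X\le CB^{-N}\|f\|_X.$$

The case $T=0$ of (a) is the energy bound. For an eigenfunction, the last term in (b) vanishes when $\lambda$ is its eigenvalue.

**PROOF.** We first choose the parameters of Section 2. Under the hypothesis of (c), we may replace $\alpha$ by $\min(\alpha,\frac14)$, and (b) will follow from (c). The inequality $\alpha>1/(2k+3)$ then allows us to fix $\beta$ with
$$\frac{1-3\alpha}{2k}<\beta<\alpha.\tag{9}$$
In the remaining case $\alpha\le1/5$, and we fix $\beta\in(2\sigma,\alpha)$. Put $h=1/B$. Since $B-\nu\ge B^\alpha/2$, condition (3) holds.

*Decomposition into cells.* Let $z=2r^3h^{-2}\kappa$. By (3), $z$ and all its derivatives are $O(h^{-\rho})$ on $\{p\le4\}$. Fix an integer $l_0\ge\rho/\beta$, and a smooth function $0\le\vartheta\le1$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. Set
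$$q_0=1+|z|^2,\qquad q=\sum_{l=1}^{l_0}h^{2\beta l}|H^lz|^2,\qquad\theta=\vartheta(q/q_0).$$
On $\Omega_*=\{p\le4,\ q\le4q_0\}$, each word $\mathcal W$ of type $(i,i')$ satisfies
$$|\mathcal Wz|\le Cq_0^{1/2}h^{-\beta i-\rho i'}.\tag{10}$$
If $i'\ge1$ or $i>l_0$, this follows from the bound $O(h^{-\rho})$. Otherwise it follows from the definition of $\Omega_*$. By the Leibniz rule, $\mathcal Wq$ and $\mathcal Wq_0$ are $O(q_0h^{-\beta i-\rho i'})$ on $\Omega_*$. So $q/q_0$ and $\theta$ are slowly varying on $\Omega_*$.

Let $\psi_0=\vartheta(|z|^2)$ and, for $i\ge1$,
$$\psi_i=\vartheta(64^{-i}|z|^2)-\vartheta(64^{1-i}|z|^2).$$
These functions sum to $1$. Let $\{\zeta_c\}$ be a finite partition of unity on $X$, subordinate to charts with normal frames. Define
$$a_{c,i}=\zeta_c\,\vartheta(p)\,\theta\,\psi_i,\qquad\Omega_{c,i}=\operatorname{supp}a_{c,i}\subset\Omega_*,\qquad r_i=2^{-i}r.$$

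The function $v$ associated with $r_i$ is $8^{-i}z$, written in the normal frame. On $\Omega_{c,i}$ we have $|v|^2\le4$, and also $|v|^2\ge\frac1{32}$ if $i\ge1$. In particular $q_0\le5\cdot64^i$ there. By (10), both $v$ and $\psi_i$ are slowly varying on $\Omega_{c,i}$, uniformly in $i$.

If $i\ge1$ and $\Omega_{c,i}\ne\emptyset$, the lower bound on $|v|$ gives $r_i\ge c'h^{2/3}\ge h$. So there are $O(\log(1/h))$ nonempty pieces. Each $(\Omega_{c,i},r_i)$ is a cell, and $a_{c,i}\in S(\Omega_{c,i})$.

*Definition of $\mathcal E$ and proof of (a).* Apply Algorithm 1 on each cell. For $i=0$ use a fixed $\chi$ supported in $(0,1)$. For $i\ge1$ use a fixed $\chi$ supported in $(-2,-1)$, which Lemma 3 permits because $v$ stays away from $0$. Let $\mathcal E=\sum_{c,i}\mathcal E_{a_{c,i}}$.

For $f\in V_\nu$, the pieces with $i=0$ have frequencies $|\omega|^2\le\nu^2+r^{-2}=B^2$, and the others have $|\omega|^2\le\nu^2$. Thus $\mathcal Ef\in PW_B$. Since $r_i\le r$ and $\sum_ir_i^{m/2}\le Cr^{m/2}$, Proposition 6 gives (a).

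Write $\operatorname{Op}_X(a)=\sum_c\operatorname{Op}(\zeta_ca)$. By (A4), $\operatorname{Op}_X(\vartheta(p))$ is the identity on $V_\nu$ up to $O(h^\infty)$. Using Proposition 6 with $N+1$ to absorb the number of cells, we obtain
$$\|\mathcal Ef-f\|_X\le\|\operatorname{Op}_X(b)f\|_X+Ch^N\|f\|_X,\qquad b=\vartheta(p)(1-\theta).\tag{11}$$

*Proof of (c).* By (2) and $(O_k)$, on $\{p\le4\}$ we have $|H^l\kappa|\le C|\kappa|^{1-l/k}$ for $l<k$, and $|H^l\kappa|\le C_l$ for $l\ge k$. In both cases (3) gives
$$|H^lz|\le C_l(1+r^3h^{-2})^{l/k}q_0^{1/2}\le C_l'\,h^{-l\frac{1-3\alpha}{2k}}q_0^{1/2}.$$
By (9), $q\le q_0$ on $\{p\le4\}$ when $h$ is small. Hence $b=0$, and (11) proves (c).

*Proof of (b).* Now $\alpha\le1/5$, and $b$ need not vanish. However, every geodesic spends little time in its support.

**Lemma 14** *The average $\bar b=\int_0^1b^2\circ\exp(sH)\,ds$ satisfies $0\le\bar b\le Ch^{2\sigma}$.*

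To see this, fix an orbit in $\{p\le4\}$ and let $z(s)$ be the value of $z$ along it. All derivatives of $z(s)$ are $O(h^{-1/2})$. Cut $[0,1]$ into at most $2h^{2\sigma-\beta}$ intervals of length at most $h^{\beta-2\sigma}$. Fix an integer $L\ge l_0$ with $(\beta-2\sigma)(L+1-l_0)\ge1$. On each interval, a Taylor polynomial $\Pi$ of degree at most $L$ satisfies
$$|z^{(l)}-\Pi^{(l)}|\le Ch^{1/2}\qquad(0\le l\le l_0).$$

For a nonzero scalar polynomial $\pi$ of degree at most $L$, factorization gives $|\pi^{(l)}(s)|\le(L/t)^l|\pi(s)|$ whenever $s$ is at distance at least $t$ from all its complex roots. Apply this to the components of $\Pi$ with $t=2Lh^\beta$. Outside a set of measure at most $4nL^2h^\beta$ we get $h^{\beta l}|\Pi^{(l)}|\le2^{-l}|\Pi|$, and so
$$q^{1/2}\le3^{-1/2}|z|+Ch^{1/2}\le q_0^{1/2}.$$
At such points $b=0$. Summing the exceptional measures over the intervals proves the lemma.

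To finish, let $g=\int_0^1(1-s)\,b^2\circ\exp(sH)\,ds$. Integration by parts gives $b^2=\bar b-Hg$. The symbols $b$, $\bar b$, $g$, and hence $Hg$, belong to the class $S_\rho$ of Appendix A. By (A3),
$$\|\operatorname{Op}_X(b)f\|_X^2=\langle\operatorname{Op}_X(\bar b)f,f\rangle_X-ih\big\langle[\mathbb A-\lambda,\operatorname{Op}_X(g)]f,f\big\rangle_X+O(h^{1-2\rho})\|f\|_X^2.$$
We have $\frac12-\rho=\min(\frac14,\frac{3\alpha}2)\ge2\sigma$. So (A1) and Lemma 14 bound the first and last terms by $Ch^{2\sigma}\|f\|_X^2$. Since $\mathbb A$ is self-adjoint, the middle term is at most $Ch\|(\mathbb A-\lambda)f\|_X\|f\|_X$ in absolute value. With (11), this proves (b). $\square$

When the curvature of geodesics never vanishes, negative spectral windows can be used at all high frequencies. This covers every hypersurface with definite second fundamental form, and every submanifold of a round sphere.

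**Theorem 15** *Suppose that $\kappa(x,\xi)\ne0$ whenever $\xi\neq0$. Fix $A>0$ and $N\ge1$. For large $\nu$, put $B=\nu-A\nu^{1/3}$ and $r=\nu^{-2/3}$. Then there is a linear map $\mathcal E:V_\nu\to PW_B$ satisfying the estimates in (a) and (c) of Theorem 13, with $C$ depending also on $A$.*

**PROOF.** On $V_{\nu/2}$ use Theorem 13 with band $3\nu/4$ and $\alpha=1/4$. Its tube has radius $O(1/\nu)$, which is less than $r$.

On the orthogonal complement of $V_{\nu/2}$ in $V_\nu$, use Section 2 with $h=1/\nu$, $\alpha=1/4$ and $\beta=1/8$. Take $a_c=\zeta_c\vartheta_1(p)$, where $\vartheta_1\in C_c^\infty((\frac18,4))$ equals $1$ near $[\frac14,1]$. Since $r^3h^{-2}=1$, the function $v$ is independent of $h$, and it does not vanish on $\operatorname{supp}a_c$. Thus $(\operatorname{supp}a_c,r)$ is a cell on which we may use a $\chi$ supported in $(-2A-1,-2A)$. The resulting frequencies satisfy
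$$|\omega|^2\le\nu^2-2A\nu^{4/3}\le B^2.$$
Proposition 6 and (A4) give the two estimates. $\square$

### 4.3 Consequences for the extension scheme

We first state the improvement in the form used in [4, Proposition 11].

**Corollary 16** *Let $Q$ be real and bounded, $0<\alpha<1$ and $0<\sigma<\alpha/2$. For all large $j$ there are a continuous function $F_j$ on $\mathbb R^n$, equal to $\phi_j$ on $X$, and a function $G_j$ of band $\nu_j+\nu_j^\alpha$, such that*
$$\frac{\|F_j-G_j\|}{\|F_j\|}+\|\phi_j-G_j\|_X\le C\nu_j^{-\sigma},\qquad\|G_j\|^2\le C\nu_j^{-m(1+\alpha)/2}.$$
*If $Q$ is smooth and $\alpha>1/5$, then $\sigma$ may be replaced by any fixed $N$.*

**PROOF.** Write $\nu=\nu_j$, and let $f$ be the projection of $\phi_j$ onto the spectral subspace $\{\Delta\le(\nu+1)^2\}$. Since $\|(\Delta-\nu^2)\phi_j\|_X\le\|Q\|_\infty$, we have
$$\|\phi_j-f\|_X\le\|Q\|_\infty/\nu,\qquad\|(\Delta-\nu^2)f\|_X\le\|Q\|_\infty.$$
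Apply Theorem 13 to the operator $\Delta$, with bandwidth $\nu+1$, band $\nu+\nu^\alpha$ and an exponent in $(2\sigma,\alpha)$. Then $G_j=\mathcal Ef$ has the stated energy, and $\|\phi_j-G_j\|_X\le C\nu^{-\sigma}$.

For $x\in X$ and a small normal vector $t$ at $x$, define
$$F_j(x+t)=G_j(x+t)+\zeta_0(\nu t)(\phi_j-G_j)(x),$$
and let $F_j=G_j$ elsewhere. Then $F_j=\phi_j$ on $X$ and $\|F_j-G_j\|\le C\nu^{-m/2-\sigma}$. On the other hand, (1) gives $\|G_j\|\ge c\nu^{-m/2}$. This proves the first assertion. For the second, take $G_j=\mathcal E\phi_j$ from Theorem 13(c) and correct it in the same way. $\square$

Call $\alpha\in(0,1)$ *admissible* if there is an $A$ such that, for every $N$, all but finitely many $\phi_j$ have a $G$ of band $\nu_j+\nu_j^\alpha$ with $\|G\|\le\nu_j^A$ and $\|G-\phi_j\|_X\le\nu_j^{-N}$. Combining Theorems 11 and 13 with Section 3.3 gives the exact thresholds.

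**Corollary 17** *Let $Q$ be smooth. Every $\alpha\in(\frac15,1)$ is admissible on every $X$. On a hypersurface with a saddle point, no other exponent is admissible. On a closed curve whose curvature has zeros, all of finite order and of least order $k$, the admissible exponents are exactly those greater than $1/(2k+3)$.*

Finally, one does not have to build $\mathcal E$ in order to use the smaller band. Let $\mathbf K^*:PW_B\to L^2(X)$ be the restriction operator, and let $\lambda_0$ be the largest eigenvalue of $\mathbf K^*\mathbf K$. Let $\mathbf P_\delta$ be the spectral projection onto the eigenvalues that are at least $\delta\lambda_0$. The geometric harmonics algorithm of [4] returns the element $\mathbf E_Bf\in PW_B$ of least norm whose trace is $\mathbf P_\delta f$.

**Corollary 18** *Under the hypotheses of Theorem 13(c), for $f\in V_\nu$ and $0<\delta\le1$,*
$$\|\mathbf E_Bf-f\|_X\le C\big(B^{-N}+\delta^{\frac12}(Br)^{\frac m2}\big)\|f\|_X,\qquad\|\mathbf E_Bf\|\le C\big(r^{\frac m2}+\delta^{-\frac12}B^{-N}\big)\|f\|_X.$$

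**PROOF.** Write $f=\mathbf K^*\mathcal Ef+e$, with $\|e\|_X\le CB^{-N}\|f\|_X$. The singular value decomposition shows that $\mathbf E_B\mathbf K^*$ is an orthogonal projection, that $(I-\mathbf P_\delta)\mathbf K^*$ has norm at most $(\delta\lambda_0)^{1/2}$, and that $\mathbf E_B$ has norm at most $(\delta\lambda_0)^{-1/2}$. Moreover $c\le\lambda_0\le CB^m$, by monotonicity in $B$ and by (1). Both bounds now follow from $\|\mathcal Ef\|\le Cr^{m/2}\|f\|_X$. $\square$

## 5 Conclusion

On a smooth closed submanifold, the intrinsic and extrinsic bandwidths agree to leading order at high frequency. The embedding enters through the constants and through the second term. For errors below every power of $\nu$, at an energy bounded by a fixed power, that term is at most $\nu^{1/5+o(1)}$, and a single inflection of order one makes this exponent exact. We have not determined the precise size of the margin between $\nu^{1/5}(\log\nu)^{4/5}$ and $\nu^{1/5+o(1)}$.

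## A Semiclassical background

We collect the standard facts used above; see [13, Chapters 4, 9 and 14]. For $0\le\rho<\frac12$, let $S_\rho$ be the class of symbols supported in a fixed compact set whose derivatives of order $l$ are $O(h^{-\rho l})$. Since $\beta\le\rho$, it contains $S(\Omega)$. All constants below are controlled by finitely many seminorms.

**(A1)** The norm of $\operatorname{Op}(a)$ on $L^2$ is at most $C\sum_{|I|\le C}h^{|I|/2}\sup|\partial^Ia|$. For $a\in S_\rho$ it is therefore at most $C\sup|a|+O(h^{1/2-\rho})$.

**(A2)** Let $p+hp_1+h^2Q$ be the full symbol of $h^2\mathbb A$ in the chart, and let $a\in S_\rho$ be supported over $U_0$. Given $s$ and $M$, if $J$ is large enough, then
$$\operatorname{Op}(a)\,h^2\mathbb A=\operatorname{Op}\Big(\sum_{|I|<J}\frac{h^{|I|}}{I!}\,\partial_\xi^Ia\;D_x^I(p+hp_1+h^2Q)\Big)+O_{L^2\to H^s}(h^M).$$
The cutoff $\zeta$ contributes only to the remainder, because it equals $1$ near $U_0$.

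**(A3)** Let $a\in S_\rho$. Up to $O(h^{1-2\rho})$ in operator norm, the quantization does not depend on the charts, and $\operatorname{Op}_X(a)^*\operatorname{Op}_X(a)=\operatorname{Op}_X(|a|^2)$. If also $Ha\in S_\rho$, then $ih[\mathbb A,\operatorname{Op}_X(a)]=\operatorname{Op}_X(Ha)$ with an error of the same size.

**(A4)** For $\psi\in C_c^\infty(\mathbb R)$, the operator $\psi(h^2\mathbb A)$ is a semiclassical pseudodifferential operator. Modulo $O(h^\infty)$, its full symbol is supported in $\{p\in\operatorname{supp}\psi\}$. In particular, if a fixed $a\in C_c^\infty(T^*X)$ equals $1$ near this set, then
$$\operatorname{Op}_X(a)\psi(h^2\mathbb A)=\psi(h^2\mathbb A)+O(h^\infty).$$

## B Inflections on a hypersurface with a saddle point

We prove Proposition 9 by showing that otherwise $X$ would contain a half-line.

**PROOF.** Let $\mathbf n$ be a unit normal field and $S$ the shape operator. Consider
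$$\Sigma=\{(x,u)\in TX:\ S_xu\cdot u=0,\ S_xu\ne0\}.$$
This set is nonempty because $X$ has a saddle point. It is a smooth hypersurface of $TX$, of dimension $2n-3$, and it is closed in the open set $\{S_xu\neq0\}$.

Suppose that no geodesic has an inflection of order $1$. Along a geodesic, $\gamma''=(S\gamma'\cdot\gamma')\mathbf n$. So the derivative of $S\gamma'\cdot\gamma'$ vanishes wherever this function does, and the geodesic vector field is tangent to $\Sigma$. A geodesic starting in $\Sigma$ therefore stays in $\Sigma$, and is straight, as long as $S\gamma'\ne0$.

Fix $(x,u)\in\Sigma$ with $|u|=1$, and let $[0,s_0)$ be the maximal interval on which its geodesic stays in $\Sigma$. Compactness of $X$ gives $s_0<\infty$. The normal $\mathbf n(s)=\mathbf n(\gamma(s))$ satisfies $\mathbf n'=-S\gamma'$, so
$$\mathbf n'(0)\ne0,\qquad\mathbf n'(s_0)=0.$$

For each $s<s_0$, we have $x'+su'\in X$ for all $(x',u')\in\Sigma$ near $(x,u)$. Differentiating in $(x',u')$ shows that $(\mathbf n(s),s\,\mathbf n(s))$ is orthogonal to $T_{(x,u)}\Sigma$ in $\mathbb R^{2n}$. This curve thus lies in a fixed space of dimension $3$. With $\mathbf n_l=\mathbf n^{(l)}(0)$, its value and first two derivatives at $0$ are
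$$(\mathbf n_0,0),\qquad(\mathbf n_1,\mathbf n_0),\qquad(\mathbf n_2,2\mathbf n_1).$$
Since $\mathbf n_0$ and $\mathbf n_1$ are orthogonal and nonzero, these three vectors form a basis of that space.

Comparing second components, we see that $\mathbf n(s)=a(s)\mathbf n_0+b(s)\mathbf n_1$, and that the coefficients of the last two basis vectors are $sa$ and $sb/2$. In particular $\mathbf n_2=\lambda'\mathbf n_0+2\lambda\mathbf n_1$ for some constants $\lambda,\lambda'$. Comparing the coefficients of $\mathbf n_1$ in the first components gives $b=sa+\lambda sb$. Hence, by continuity,
$$\mathbf n(s)=\frac{\mathbf n_0+s(\mathbf n_1-\lambda\mathbf n_0)}{|\mathbf n_0+s(\mathbf n_1-\lambda\mathbf n_0)|}\qquad(0\le s\le s_0).$$
The vectors $\mathbf n_0$ and $\mathbf n_1-\lambda\mathbf n_0$ are independent, so the right-hand side has nowhere vanishing derivative. This contradicts $\mathbf n'(s_0)=0$. $\square$
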